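\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\ds}{/\!/}
\newcommand{\wc}{\mathord{\star}}
\newcommand{\sub}{\preccurlyeq}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\CS}{\mathit{C\!S}}
\newcommand{\fold}{\mathit{fold}}
\newcommand{\learner}{\mathsf{learner}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\Twig}{\mathit{Twig}}
\newcommand{\Path}{\mathit{Path}}
\newcommand{\APath}{\mathit{AnchPath}}
\newcommand{\CPath}{\mathit{ConjPath}}
\newcommand{\PTwig}{\mathit{PsfTwig}}

\title{Learning XML Twig Queries by Folding Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

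\begin{abstract}
  Staworko and Wieczorek showed that anchored path queries and
  path-subsumption-free twig queries, both Boolean and unary, are
  learnable from positive examples in polynomial time and data. We give
  a short, self-contained proof of this theorem, in the same learning
  model and with the same characteristic samples. One of the two trees
  in such a sample becomes the goal query when we read one label as the
  wildcard and another as the descendant edge. It therefore suffices to
  try all pairs of labels in all examples and to keep the most specific
  consistent result. This one algorithm handles all the classes.

  In a separate section we consider the unrestricted classes. Path
  queries are learnable by a variant of the algorithm, and twig queries
  are not learnable.
\end{abstract}

\section{Introduction}
Twig queries are tree-shaped patterns with wildcards and descendant
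edges, and they form a basic fragment of XPath. A user who cannot write
such a query may still be able to point at some documents, or nodes, that
it should select. Staworko and Wieczorek~\cite{SW12} asked when the
query can be recovered from such \emph{positive examples}. They require a
polynomial-time algorithm whose answer always accepts the given examples,
and which finds the goal query whenever the examples include a small
\emph{characteristic sample} for it. Their main result is that such
algorithms exist for \emph{path-subsumption-free} twig queries, Boolean
and unary, and for three classes of \emph{anchored} paths and their
conjunctions.

The proof in~\cite{SW12} assembles the goal query from pieces. A unary
path is inferred from common factors and shown to be minimal. Running
this procedure on every path of the sample gives a conjunction of Boolean
paths. These paths are fused into a Boolean twig, and it has to be shown
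that every fusion is the right one. Finally, Boolean twigs are attached
as filters, bottom-up, to a unary path. Each layer has its own algorithm
and its own completeness argument.

We observe that no assembly is needed, because the characteristic sample
already contains the goal query in one piece.

\begin{example}\label{ex:intro}
  For the unary query $q=r[\wc/b]\ds c$, the characteristic sample
  of~\cite{SW12} consists of the following trees, where the selected
  node is underlined:
  \[
    t_0=r\bigl(a_0(b),\,\underline{c}\bigr),\qquad
    t_1=r\bigl(a_1(b),\,a_2(a_2(a_2(a_2(\underline{c}))))\bigr).
  \]
  If we read $a_1$ as $\wc$ and the chain of $a_2$'s as $\ds$, then $t_1$
  folds back into $q$.
\end{example}

The learner is not told which example is $t_1$, nor which labels are
$a_1$ and $a_2$. However, there are only polynomially many choices, and it
can try them all. The goal query stands out among the results, because
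every consistent candidate from the class embeds in it. This last fact
(Lemma~\ref{lem:match}) is the only part of the original argument that we
retain, and we prove it in full. Common factors, minimality of paths,
fusions and the placement of filters are no longer needed.

Section~\ref{sec:basic} fixes the definitions. Sections~\ref{sec:classes}
and~\ref{sec:learning} contain the whole proof of the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:full}, which that proof does not
use, answers the question from~\cite{SW12} about the unrestricted classes.
Earlier work is discussed in Section~\ref{sec:related}, and
Section~\ref{sec:conclusions} concludes.

\section{Basic notions}\label{sec:basic}
The setting is that of~\cite{SW12}. Labels come from an infinite set
$\Sigma$ and can be compared in constant time.

\paragraph{Queries and trees}
A \emph{Boolean twig query} is a finite, rooted, unordered tree whose
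nodes are labeled with elements of $\Sigma\cup\{\wc\}$, and in which every
edge is either a \emph{child edge} ($/$) or a \emph{descendant edge}
($\ds$). A \emph{unary twig query} has in addition one \emph{selected}
node, different from the root. These queries form the classes $\Twig_0$
and $\Twig_1$. We write them in XPath style, with side branches in
brackets. The size $|q|$ is the number of nodes of $q$. The class
$\Path_i\subseteq\Twig_i$ consists of the queries that do not branch and,
for $i=1$, select their leaf.

A \emph{tree} is a query without wildcards and without descendant edges,
and $\Tree_i\subseteq\Twig_i$ is the set of trees. Objects that we compare
always have the same arity $i\in\{0,1\}$.

\paragraph{Embeddings}
An \emph{embedding} of $p$ in $q$ is a map from the nodes of $p$ to the
nodes of $q$, not necessarily injective, that sends
\begin{enumerate}\itemsep0pt
\item the root to the root and, for $i=1$, the selected node to the
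  selected node;
\item every node with a label in $\Sigma$ to a node with the same label;
\item every child edge to a child edge;
\item the ends of every descendant edge to a node and a proper descendant
  of that node.
\end{enumerate}
We write $q\sub p$ if $p$ has an embedding in $q$. The \emph{language} of
$p$ is $\Lang(p)=\{t\in\Tree_i\mid t\sub p\}$. We write $q\subseteq p$ for
$\Lang(q)\subseteq\Lang(p)$, and $q\equiv p$ for $\Lang(q)=\Lang(p)$.
Embeddings compose, so $\sub$ is transitive and $q\sub p$ implies
$q\subseteq p$. The queries $\top_0=\wc$ and $\top_1=\wc\ds\wc$ satisfy
$\Lang(\top_i)=\Tree_i$.

The relation $q\sub p$ is decidable in polynomial time. Going bottom-up
through $p$, compute for every node $x$ the set of its possible images.
A node $y$ is a possible image if it meets conditions 1 and 2 for $x$, and
every child of $x$ has a possible image located relative to $y$ as
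condition 3 or 4 demands. An embedding exists iff the root has a possible
image.

\paragraph{Learning framework}
A \emph{sample} is a finite nonempty set $S\subseteq\Tree_i$, and its size
is the total size of its trees. A query $q$ is \emph{consistent} with $S$
if $S\subseteq\Lang(q)$.

\begin{definition}\label{def:learn}
  A class $\Q\subseteq\Twig_i$ is \emph{learnable in polynomial time and
  data from positive examples}, or \emph{learnable} for short, if some
  polynomial-time algorithm has the following properties.
  \begin{enumerate}\itemsep0pt
  \item \textbf{Soundness.} On every sample it returns a consistent query
    from $\Q$, or reports correctly that there is none.
  \item \textbf{Completeness.} Every $q\in\Q$ has a \emph{characteristic
    sample} $C\subseteq\Lang(q)$, of size bounded by a fixed polynomial in
    $|q|$, such that the output is equivalent to $q$ on every sample $S$
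    with $C\subseteq S\subseteq\Lang(q)$.
  \end{enumerate}
\end{definition}

\section{Learnable query classes}\label{sec:classes}
We first isolate the one structural property that the proof needs, and
then check it for the classes of~\cite{SW12}.

\subsection{Match sets for weakly anchored queries}
A node of a query is an \emph{anchor} if it is the root, is selected, or
has a label in $\Sigma$. A query is \emph{weakly anchored} if every node
that is not an anchor either
\begin{enumerate}\itemsep0pt
\item[(a)] is a leaf entered by a descendant edge, or
\item[(b)] has an incoming child edge and at least one outgoing child edge.
\end{enumerate}

We use the sample $\CS_q=\{t_0,t_1\}$ from~\cite{SW12}. Let $N=|q|$, and
take distinct labels $a_0,a_1,a_2$ such that $a_1$ and $a_2$ do not occur
in $q$.
\begin{itemize}\itemsep0pt
\item To get $t_0$ from $q$, relabel the wildcards with $a_0$ and make all
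  edges child edges.
\item To get $t_1$ from $q$, relabel the wildcards with $a_1$, subdivide
  every descendant edge with $N$ \emph{new} nodes labeled $a_2$, and make
  all edges child edges.
\end{itemize}
The remaining nodes of $t_1$ are the nodes of $q$, and we call them
\emph{old}. The identity map embeds $q$ in both trees, so
$\CS_q\subseteq\Lang(q)$. The size of $\CS_q$ is at most $N^2+N$.

The next lemma shows that $\CS_q$ is a \emph{match set}: testing a weakly
anchored query on these two trees decides whether it contains $q$. The
length argument in the proof is that of~\cite[Claim~1]{SW12}, where it is
given for paths.

\begin{lemma}\label{lem:match}
  If $p$ is weakly anchored and $\CS_q\subseteq\Lang(p)$, then $q\sub p$.
\end{lemma}
\begin{proof}
  Since $p$ embeds in $t_0$, it uses neither $a_1$ nor $a_2$, and each of
  its downward paths has at most $N$ nodes. Take an embedding $\lambda$
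  of $p$ in $t_1$. The image of a node of type~(a) can be moved down
  freely, so we may assume that it is a leaf of $t_1$.

  We claim that all images are old. This holds for nodes of type~(a),
  because the leaves of $t_1$ are old. It holds for anchors, because a new
  node is labeled $a_2$ and is neither the root nor selected. Now let $x$
  be of type~(b). No node of type~(a) touches a child edge, so we can
  follow child edges from $x$, upwards and downwards, until we meet an
  anchor in each direction. The image of the resulting path is a downward
  path of $t_1$ with at most $N$ nodes and with old ends. If it contained
  a new node, it would contain a whole chain of $N$ new nodes in addition
  to its ends, which is impossible. Hence $\lambda(x)$ is old.

  Thus $\lambda$ maps $p$ to $q$, and it is an embedding in $q$. Indeed,
  $q$ and $t_1$ have the same root and selected node; an old node not
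  labeled $a_1$ has the same label in $q$; an edge of $t_1$ between old
  nodes is a child edge of $q$; and the descendant relation on old nodes
  is the same in $q$ and $t_1$.
\end{proof}

\subsection{Anchored paths and path-subsumption-free twigs}
A path query is \emph{anchored} if no wildcard other than its root and its
leaf touches a descendant edge and, in the Boolean case, no child edge
enters a wildcard leaf. The five classes studied in~\cite{SW12} are the
following.
\begin{itemize}\itemsep0pt
\item $\APath_0$ and $\APath_1$ consist of the anchored Boolean and unary
  path queries.
\item $\PTwig_0$ consists of the Boolean twig queries whose root-to-leaf
  paths belong to $\APath_0$ and are pairwise incomparable under
  $\subseteq$.
\item $\CPath_0$ consists of the members of $\PTwig_0$ that branch only at
  the root.
\item $\PTwig_1$ consists of the unary twig queries in which the
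  \emph{selecting path}, from the root to the selected node, belongs to
  $\APath_1$, and the path to each unselected leaf from its closest
  ancestor on the selecting path belongs to $\APath_0$.
\end{itemize}
Call a class $\Q\subseteq\Twig_i$ \emph{admissible} if it contains
$\top_i$, all its members are weakly anchored, and membership in $\Q$ is
decidable in polynomial time.

\begin{lemma}\label{lem:classes}
  The five classes above are admissible.
\end{lemma}
\begin{proof}
  Each class contains $\top_i$. In a query from one of the classes, take
  a node that is not an anchor. If it is a leaf, then it ends a Boolean
  anchored path and so has type~(a). Otherwise it is an inner node of one
  of the anchored paths named in the definition, and so has type~(b).

  The definitions impose only local conditions on at most $|q|$ paths,
  apart from the tests $p_1\subseteq p_2$ between anchored paths. Such a
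  containment implies $\CS_{p_1}\subseteq\Lang(p_2)$. By
  Lemma~\ref{lem:match} it is therefore equivalent to $p_1\sub p_2$, which
  can be tested in polynomial time.
\end{proof}

\section{Learning path and twig queries}\label{sec:learning}
For a tree $t$, let $A(t)$ consist of the labels of $t$ and one dummy
symbol $\bot$ that labels no node. For $a,b\in A(t)$, the query
$\fold(t,a,b)$ is obtained from $t$ in two steps.
\begin{enumerate}\itemsep0pt
\item Mark the nodes labeled $b$ that have exactly one child and are
  neither the root nor selected. Replace every maximal chain of marked
  nodes by a descendant edge, from the node above the chain to the node
  below it.
\item Change every remaining label $a$ to $\wc$.
\end{enumerate}
Folding undoes the construction of $t_1$. That is, for every query $q$,
\begin{equation}\label{eq:fold}
  \fold(t_1,a_1,a_2)=q,
\end{equation}
where $\bot$ stands in for $a_1$ or $a_2$ if that label is absent from
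$t_1$. The learning algorithm for an admissible class
$\Q\subseteq\Twig_i$ is shown in Figure~\ref{fig:learner}.

\begin{figure}[htb]
  \begin{tabbing}
    xxx\=xx\=xx\=\kill
    \textbf{algorithm} $\learner_\Q(S)$\\
    \textbf{Input:} a sample $S\subseteq\Tree_i$\\
    \textbf{Output:} a query $h\in\Q$ consistent with $S$\\
    1:\> $h:=\top_i$\\
    2:\> \textbf{for} $t\in S$ and $a,b\in A(t)$ \textbf{do}\\
    3:\>\> $p:=\fold(t,a,b)$\\
    4:\>\> \textbf{if} $p\in\Q$ and $S\subseteq\Lang(p)$ and $p\sub h$
           \textbf{then} $h:=p$\\
    5:\> \textbf{return} $h$
  \end{tabbing}
  \caption{Learning an admissible class $\Q$.}
  \label{fig:learner}
\end{figure}

\begin{example}
  Let $q=r/\wc/b$ be unary, and let $S$ consist of
  $t_0=r(a_0(\underline b))$ and $t_1=r(a_1(\underline b))$. The candidate
  $\fold(t_1,\bot,\bot)=r/a_1/b$ rejects $t_0$ and is discarded. The
  candidates $\fold(t_1,\bot,a_1)=r\ds b$ and $\fold(t_1,a_1,\bot)=q$ are
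  both consistent. The test $p\sub h$ allows $q$ to replace $r\ds b$ but
  not the reverse, so $q$ is kept whichever of the two comes first.
\end{example}

\begin{theorem}\label{thm:main}
  Every admissible class is learnable in polynomial time and data from
  positive examples, with $\CS_q$ as a characteristic sample for $q$. In
  particular, this holds for $\APath_0$, $\APath_1$, $\CPath_0$, and the
  classes $\PTwig_0$ and $\PTwig_1$ of Boolean and unary
  path-subsumption-free twig queries.
\end{theorem}
\begin{proof}
  Each $t\in S$ gives at most $(|t|+1)^2$ candidates, each of size at most
  $|t|$, and the tests in line~4 take polynomial time. At all times $h$
  belongs to $\Q$ and is consistent with $S$. So the algorithm is
  polynomial and sound.

  For completeness, let $q\in\Q$ and $\CS_q\subseteq S\subseteq\Lang(q)$.
  By Lemma~\ref{lem:match}, $q\sub h$ holds at all times.
  By~\eqref{eq:fold}, some iteration has $p=q$. All three tests then
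  succeed, and $h$ becomes $q$. Later iterations can only decrease $h$ with
  respect to $\sub$. The output therefore satisfies $q\sub h\sub q$, and
  so $h\equiv q$.
\end{proof}

\section{Impact of unrestricted wildcards}\label{sec:full}
The learnability of the full classes $\Path_i$ and $\Twig_i$ was left open
in~\cite{SW12}. Equation~\eqref{eq:fold} holds for all queries, so the goal
is still among the candidates, and the only problem is to recognize it.
For paths this can be done by counting.

\begin{theorem}\label{thm:paths}
  The classes $\Path_0$ and $\Path_1$ are learnable.
\end{theorem}
\begin{proof}
  The \emph{rank} of a path query is the triple formed by its numbers of
  nodes, of $\Sigma$-labeled nodes, and of child edges. Ranks are ordered
  lexicographically. Run the algorithm with $\Q=\Path_i$, replacing the
  test $p\sub h$ by ``$p$ has larger rank than $h$''. It remains
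  polynomial and sound.

  Cut a path query at its anchors into \emph{segments}. A segment with $k$
  edges between two anchors requires their images to be at distance at
  least $k$ if it has a descendant edge, and exactly $k$ otherwise. A
  Boolean query may also have a tail of $k$ edges after its last anchor.
  Whatever their types, these require just a descendant at distance $k$.
  Hence, without changing its size or language, we may assume that the
  goal $q$ has at most one descendant edge in each segment and none in the
  tail. Build $\CS_q$ with a label $a_0$ that does not occur in $q$.

  Let $\CS_q\subseteq S\subseteq\Lang(q)$. By~\eqref{eq:fold}, the rank of
  the output $h$ is at least that of $q$. Since $h$ embeds in both $t_0$
  and $t_1$, it uses none of $a_0,a_1,a_2$. Its embedding in $t_0$ is
  injective, so $|h|=|q|$, and wherever $h$ has a label from $\Sigma$, the
  query $q$ has the same label at the same position. By the second
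  component of the rank, $h$ and $q$ have equal labels at all positions.

  An embedding of $h$ in $t_1$ maps the $\Sigma$-labeled nodes of $h$
  injectively and in order to the equally many $\Sigma$-labeled nodes of
  $q$. Thus it maps every anchor to its counterpart. A segment of $q$ with
  a descendant edge is lengthened in $t_1$, so the corresponding segment
  of $h$ has a descendant edge too. By the third component of the rank,
  $h$ has no further descendant edges. Therefore $h\equiv q$.
\end{proof}

For twigs, small characteristic samples do not exist, even for learners
with unlimited time. The proof uses the device of Miklau and
Suciu~\cite{MS04} for expressing a disjunction by sliding one chain along
another. It should be seen as a variant, for learning, of the exponential
lower bound on characterizing sets in~\cite{SW15}.

\begin{theorem}\label{thm:twigs}
  The classes $\Twig_0$ and $\Twig_1$ are not learnable.
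\end{theorem}
\begin{proof}
  Take distinct labels $r,c,y,z,x_1,\dots,x_n$ and consider the filters
  \[
    G_j=[x_j\ds y],\qquad F_j^0=[x_j/y],\qquad F_j^1=[x_j/\wc\ds y].
  \]
  A node that satisfies $G_j$ satisfies $F_j^0$ or $F_j^1$. Let $q$ be the
  Boolean query $r/c/\cdots/c$ with $2n-1$ nodes labeled $c$, where the
  middle $c$-node carries $G_1,\dots,G_n$ and every other $c$-node carries
  all $2n$ filters $F_j^e$. Then $|q|=O(n^2)$. For $v\in\{0,1\}^n$ let
  \[
    p_v=r\ds cF_1^{v_1}/cF_2^{v_2}/\cdots/cF_n^{v_n}.
  \]

  \emph{Every $t\in\Lang(q)$ violates at most one $p_v$.} Fix an embedding
  of $q$ in $t$, and choose $w\in\{0,1\}^n$ such that the image of the
  middle node satisfies every $F_j^{w_j}$. If $v_j=w_j$ for some $j$, then
  $p_v$ embeds in $t$ along the image of the chain, with its $j$-th
  $c$-node in the middle. Only one $v$ differs from $w$ in all positions.

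  \emph{Every $p_v$ is violated by some $t\in\Lang(q)$.} In $q$, relabel
  the wildcards with $z$, subdivide the descendant edge of $G_j$ with one
  $z$-node whenever $v_j=0$, and make all edges child edges. The middle
  node of this tree satisfies no $F_j^{v_j}$, and any $n$ consecutive
  $c$-nodes include it.

  Suppose that $q$ has a characteristic sample $C$ with fewer than $2^n$
  trees. Then $C\subseteq\Lang(p_v)$ for some $v$. Merging the roots of $q$
  and $p_v$ gives a query $q'$ with
  $C\subseteq\Lang(q')\subsetneq\Lang(q)$. If $C'$ is characteristic for
  $q'$, the output on $C\cup C'$ is equivalent to both $q$ and $q'$, a
  contradiction. For $\Twig_1$, give the root of $q$ an extra child labeled
  $z$, select it, and evaluate $p_v$ on trees with the selection ignored.
\end{proof}

\section{Related work}\label{sec:related}
The closest work is~\cite{SW12}. The learnability of the five classes, the
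samples $\CS_q$, and the idea behind Lemma~\ref{lem:match} are all due to
its authors. They also announce there that the incomparability of paths can
be dropped, which anticipates part of the extra generality of
Theorem~\ref{thm:main}. Match sets, and canonical trees with long chains of
a fresh label, appear earlier in the work of Miklau and Suciu~\cite{MS04}.
Our contribution to Theorem~\ref{thm:main} is the folding learner, which
replaces the algorithms and completeness arguments of
\cite[Sections~4--7]{SW12}.

Definition~\ref{def:learn} is a positive-data version of the model of de la
Higuera~\cite{dlH97}, which is closely related to the teaching model of
Goldman and Mathias~\cite{GM96}. In these models an adversary may add
correct examples, so a learner cannot trust an example that appears to
describe the goal. In our proof, Lemma~\ref{lem:match} is what defeats
misleading examples. Preferring a most specific hypothesis is a classical
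strategy, and the last step in the proof of Theorem~\ref{thm:twigs} is
Angluin's tell-tale argument~\cite{Ang80b}; see~\cite{MZ25} for the
connection between tell-tales and positive characteristic samples. For word
patterns, Lange and Wiehagen~\cite{LW91} read the hypothesis directly off
the shortest examples, an idea similar in spirit to folding. The preference
for longest patterns in Theorem~\ref{thm:paths} goes back to
Angluin~\cite{Ang80a}.

A related line of research asks for positive and negative examples that
determine a query uniquely. Staworko and Wieczorek~\cite{SW15} show that
polynomially many suffice for anchored twig queries, whereas arbitrary twig
queries may need exponentially many. Unique characterizations, together
with learners that ask membership queries, are also known for classes of
conjunctive queries~\cite{tCD21} and for temporal queries that resemble path
queries~\cite{F22}. The learners considered here cannot ask such queries.

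\section{Conclusions and future work}\label{sec:conclusions}
The learnability theorem of~\cite{SW12} follows from two facts: the goal
query is a fold of one example, and every consistent query of the class
embeds in the goal. We have not revisited the separate results
of~\cite{SW12} on minimal consistent path queries and on the hardness of
consistency with negative examples.

On a sample that is not characteristic, Definition~\ref{def:learn} asks only
for consistency. Our learner may then return $\top_i$, where the algorithms
of~\cite{SW12} return something more informative. The two approaches can be
combined: line~1 may start from any consistent member of $\Q$ found in
polynomial time, and the proof of Theorem~\ref{thm:main} does not change. It
would be interesting to determine which classes between the weakly anchored
queries and all twig queries remain learnable.

\end{document}
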